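\documentclass[12pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\pt}[2]{\langle #1,#2\rangle}

\title{Lower Bounds and a Scaling Relation for Geodesics in Directed Bernoulli Percolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For directed Bernoulli last passage percolation on an $n\times n$ grid, with parameter at most the oriented critical value, the width of the thinnest cylinder containing the geodesics is expressed, up to factors $n^{\pm\varepsilon}$, through the shape function and the fluctuations exponent $\chi$ of the passage time. The lower bound holds along a subsequence, and no curvature is assumed. If the shape function has a finite curvature power $\kappa$ at $(1,1)$, the transversal exponent $\xi$ then satisfies $\chi=\kappa\xi-(\kappa-1)$. Under the same hypothesis and below the critical value, $\xi\ge(2\kappa-1)/(2\kappa+1)$, which is $3/5$ for $\kappa=2$.
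\end{abstract}

\section{Introduction}

Planar first and last passage percolation are expected to have a shape fluctuations exponent $\chi=1/3$ and a transversal fluctuations exponent $\xi=2/3$, tied by the KPZ relation $\chi=2\xi-1$. These values are theorems in exactly solvable models (e.g., see \cite{Joh}). For other lattice models, Newman and Piza \cite{NP} obtained $\xi\le3/4$ in directions of curvature. In the opposite direction, Licea, Newman and Piza \cite{LNP} proved $\xi\ge1/3$ for point-to-point geodesics, and they reached $3/5$ for a modified exponent defined through point-to-line passage times. The KPZ relation was proved by Chatterjee \cite{Cha} and by Auffinger and Damron \cite{AD1,AD2}, who also treat a general curvature power. These proofs assume that exponents defined by upper bounds coincide with exponents defined by lower bounds, which is an open problem. More is known under rotational invariance \cite{Wut,BSS}.

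Houdr\'e and Xu \cite{HX} studied the diagonal geodesics of directed Bernoulli percolation under a single hypothesis: the shape function has a finite curvature power $\kappa$ at $(1,1)$. They showed that, with probability exponentially close to one, all the geodesics lie in a cylinder of width $O(n^{(2\kappa+2)/(2\kappa+3)}\sqrt{\ln n})$. The shape function has since been shown to be differentiable \cite{JRS}, following \cite{OAI}, but its curvature power remains unknown. For first passage percolation at the oriented critical point, Spece \cite{Spe} proved that the curvature on the diagonal vanishes, so powers other than $2$ have to be allowed. (He also quotes an unrefereed draft on fluctuations and curvature in the undirected model, which we have not seen.)

The present paper determines how far the exponent of \cite{HX} can be lowered. Under the hypothesis of \cite{HX}, the best exponent is exactly $1-(1-\chi)/\kappa$. Below the critical point it is at least $(2\kappa-1)/(2\kappa+1)$. Thus, for $\kappa=2$, the exponent $6/7$ can never be brought below $3/5$. Both statements follow from a theorem which makes no assumption on the shape function. The exponents are defined as upper limits, so their existence is not a hypothesis, and they refer to the diagonal direction only. To our knowledge, neither the relation nor the bound $3/5$ had been obtained on these terms for point-to-point geodesics in a prescribed direction of a non-solvable lattice model.

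The model is that of \cite{HX}. The vertices of $\mathbb Z^2$ carry independent weights $w(v)\in\{0,1\}$, with $\PP(w(v)=1)=s\in(0,1)$. All paths take unit steps up or right, and the weight of a path is the sum of the weights of its vertices other than the first. The largest weight of a path from $(0,0)$ to $(n,m)$ is $T(n,m)$, and a path attaining it is a \emph{geodesic}. The \emph{width} of a path is the maximum of $|j-i|$ over its vertices $(i,j)$. We write $D_n^-$ and $D_n^+$ for the smallest and the largest width of a geodesic from $(0,0)$ to $(n,n)$, and $s_c$ for the critical probability of oriented site percolation.

Section \ref{sec:prelim} defines the exponents and states the results. Section \ref{sec:proofs} first shows that estimates on the diagonal determine the cost of moving sideways. It then shows that if the geodesics were too thin, both tails of the passage time could be improved, contradicting the definition of $\chi$. Section \ref{sec:remarks} discusses first passage percolation and longest common subsequences.

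\section{Preliminaries and Main Results}\label{sec:prelim}

The shape function $g(x,y)=\lim_n \EE T(\lfloor nx\rfloor,\lfloor ny\rfloor)/n$ is symmetric, concave and continuous on the closed quadrant \cite{Mar}. Let $g_\perp(q)=g(1-q,1+q)$ and
\[
\psi(q)=\tfrac12\bigl(g_\perp(0)-g_\perp(q)\bigr),\qquad -1\le q\le1 .
\]
This is the loss per step caused by a transversal speed $q$. It is even, convex and continuous, and $0\le\psi(q)\le|q|$. The following facts are classical (see \cite[Theorem 2.2]{JRS}).

\begin{prop}\label{prop:cone}
If $s<s_c$, then $g(1,1)<2$. If $s>s_c$, then $\psi$ vanishes in a neighborhood of $0$.
\end{prop}

As in \cite{HX}, $g$ has \emph{curvature power} $\kappa\in[1,\infty)$ at $(1,1)$ if, for some $c,C>0$ and all small $|q|$,
\begin{equation}\label{eq:curv}
c|q|^\kappa\le\psi(q)\le C|q|^\kappa .
\end{equation}
By Proposition \ref{prop:cone}, this forces $s\le s_c$.

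An event depending on $n$ holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $\exp(-n^c)$, for some $c>0$ and all large $n$. The constant $c$ and the threshold for $n$ may depend on $s$ and on fixed exponents, but never on the vertices, widths or heights involved. Hence polynomially many such events hold simultaneously w.o.p.

\begin{defn}
The shape and transversal fluctuations exponents are
\begin{align*}
\chi&=\inf\{\beta>0:\ |T(n,n)-ng(1,1)|\le n^\beta\ \text{w.o.p.}\},\\
\xi&=\inf\{\rho>0:\ \PP(D_n^+\le n^\rho)\to1\}.
\end{align*}
\end{defn}

It is known that $\chi\le1/2$ (see \cite{HX}, or Lemma \ref{lem:mean} below). For $\theta>0$, set
\[
Q(\theta)=\max\{q\in[0,1]:\psi(q)\le\theta\},\qquad W_n=nQ(n^{\chi-1}).
\]
In words, $W_n$ is the largest displacement whose asymptotic cost over $n$ steps does not exceed $n^\chi$. The function $Q$ is non-decreasing, and convexity gives $Q(\lambda\theta)\le\lambda Q(\theta)$ for $\lambda\ge1$. Therefore,
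\begin{equation}\label{eq:W}
n^\chi\le W_n\le n,\qquad \frac mn W_n\le W_m\le W_n\quad(m\le n).
\end{equation}

\begin{thm}\label{thm:main}
Let $0<s\le s_c$ and $\varepsilon>0$. Then:
\begin{itemize}
\item[(i)] $D_n^+\le n^{\varepsilon}W_n$ w.o.p.;
\item[(ii)] $\liminf_{n\to\infty}\PP(D_n^-\le n^{-\varepsilon}W_n)=0$.
\end{itemize}
\end{thm}

So the wider cylinder contains all the geodesics with overwhelming probability, while along a subsequence the thinner one typically contains none. Under the hypothesis of \cite{HX}, this becomes the KPZ relation, and $\chi$ has its usual meaning.

\begin{thm}\label{thm:kpz}
Let $g$ have curvature power $1\le\kappa<\infty$ at $(1,1)$. Then
\[
\chi=\kappa\xi-(\kappa-1)\qquad\text{and}\qquad
\chi=\limsup_{n\to\infty}\frac{\ln\bigl(1+\EE|T(n,n)-ng(1,1)|\bigr)}{\ln n}.
\]
\end{thm}

\begin{thm}\label{thm:lower}
Let $s<s_c$, and let the upper inequality in \eqref{eq:curv} hold for some $1\le\kappa<\infty$. Then
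\[
\liminf_{n\to\infty}\PP(D_n^-\le n^\rho)=0\qquad\text{for every }\rho<\frac{2\kappa-1}{2\kappa+1}.
\]
If both inequalities in \eqref{eq:curv} hold, then
\[
\frac{2\kappa-1}{2\kappa+1}\le\xi\le\frac{2\kappa-1}{2\kappa}.
\]
\end{thm}

The last upper bound is the Newman--Piza bound for curvature power $\kappa$. It is included only for comparison.

\section{Proof of Main Results}\label{sec:proofs}

\subsection{Levels, Means and Reflection}

Write the vertex $(i,j)$ as $\pt tx$, where $t=i+j$ is its \emph{level} and $x=j-i$. Each step increases $t$ by one and changes $x$ by $\pm1$. Two paths which exchange their order therefore meet at a vertex. The \emph{duration} of a path is its number of steps, and its \emph{displacement} is the absolute difference of the $x$-coordinates of its endpoints. The law of the weights is invariant under lattice translations and under $x\mapsto-x$.

Let $\gamma=g(1,1)/2$. For a path $\pi$, let $S(\pi)$ be its weight minus $\gamma$ times its duration. Then $S$ is additive under concatenation, and $|S(\pi)|$ is at most the duration of $\pi$. Let $S(u,v)$ be the maximum of $S$ over the paths from $u$ to $v$. For even $n$, put
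\[
S_n=S(0,\pt n0)=T(n/2,n/2)-(n/2)g(1,1).
\]
From now on $n$ counts steps, which by \eqref{eq:W} makes no difference to the theorems. Finally, $\Lambda_n$ is the box $|t|,|x|\le n^4$.

The first lemma is standard. Its lower bound is of the type proved in \cite{Ale,Rhe}.

\begin{lem}\label{lem:mean}
For every vertex $v=\pt nx$ with $n\ge1$ and $|x|\le n$, and every $z>0$,
\begin{gather*}
-\sqrt{n\ln(n+1)}\le\EE S(0,v)+n\psi(x/n)\le0,\\
\PP\bigl(|S(0,v)-\EE S(0,v)|\ge z\bigr)\le2e^{-2z^2/n}.
\end{gather*}
\end{lem}

\begin{proof}
The upper bound on the mean is superadditivity. Changing all the weights on one level changes a passage time by at most one, so the tail bound is the bounded differences inequality, as in \cite{HX}.

Let $f(x)=\EE S(0,\pt nx)$. A path from $\pt00$ to $\pt n{x+2}$ meets every path from $\pt02$ to $\pt nx$. Switching two such geodesics at a common vertex gives $f(x+2)+f(x-2)\le2f(x)$, so $f$ is concave.

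A path from $0$ to $jv$ crosses the levels $n,2n,\dots,jn$ at one of at most $(n+1)^j$ sequences of vertices. For each sequence, the sum of the $j$ corresponding values of $S$ has mean at most $jf(x)$, by concavity. It is also sub-Gaussian with variance proxy $jn/4$. Hence
\[
\EE S(0,jv)\le jf(x)+j\sqrt{n\ln(n+1)/2}.
\]
Divide by $j$ and let $j\to\infty$.
\end{proof}

The next lemma is where the diagonal is special. It is a tail version of the symmetry argument applied to means in \cite{Rhe,HX}.

\begin{lem}\label{lem:reflect}
\begin{itemize}
\item[(a)] For every vertex $\pt tx$ with $|x|\le t$, and every real $z$,
\[
\PP(S(0,\pt tx)\ge z)^2\le\PP(S_{2t}\ge2z).
\]
\item[(b)] Let $0<\beta_0<\beta$ and suppose that $S_n\le n^{\beta_0}$ w.o.p. Then, w.o.p., every path in $\Lambda_n$ of duration at most $n$ has $S\le n^\beta$. In particular, this holds for every $\beta>\chi$.
\item[(c)] Let $\beta>\chi$. Then, w.o.p., $S(\pt tx,\pt{t'}x)\ge-n^\beta$ for all such pairs of vertices in $\Lambda_n$ with $0\le t'-t\le n$.
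\end{itemize}
\end{lem}

\begin{proof}
The variables $S(0,\pt tx)$ and $S(\pt tx,\pt{2t}0)$ are independent and identically distributed, and their sum is at most $S_{2t}$. This gives (a). In (b) and (c), durations at most $n^\beta$ need no argument. For longer durations, take a union bound over the endpoints, using (a) for (b) and the definition of $\chi$ for (c).
\end{proof}

\subsection{The Cost of Moving Sideways}

We now show that a displacement slightly smaller than $W_n$ is cheap and that a slightly larger one is expensive. The argument is modeled on the finite-size criteria of oriented percolation \cite{DTT}. At the critical point, crossing widths were compared with the shape function in \cite{Spe}.

\begin{lem}\label{lem:count}
The following holds for all large $n$, all $y\ge n^\chi$ and all integers $D\ge1$. Suppose that, with probability at least $1-n^{-4}$, every path in $\Lambda_n$ of duration at most $n$ has $S\le y$, and has $S\le-2y$ if its displacement is at least $D$. Then $3D>W_n$.
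\end{lem}

\begin{proof}
We may assume that $q=3D/n\le1$. Let $N=2n^3$, and cut a path from $0$ to $\pt N{qN}$ into $N/n$ blocks of duration $n$. A block of displacement $d$ splits into $\lfloor d/D\rfloor$ paths of displacement $D$ and a remainder. On the stated event, the block therefore has
\[
S\le y-2y\lfloor d/D\rfloor\le3y-2yd/D .
\]
The displacements of the blocks add up to at least $qN=3DN/n$, so the whole path has $S\le-3yN/n$. Hence $\EE S(0,\pt N{qN})\le-5yN/(2n)$ for large $n$. Since $N/n$ is much larger than $\sqrt{N\ln(N+1)}$, Lemma \ref{lem:mean} gives $\psi(q)\ge2y/n>n^{\chi-1}$. Thus $q>W_n/n$.
\end{proof}

\begin{lem}\label{lem:dich}
Fix $\eta>0$ and let $k=\lceil n^\eta\rceil$. For each $n$, each integer $W\ge1$ and each $b\ge0$, one of the following two events has probability at least $1-Cn^82^{-k}$, where $C$ is an absolute constant.
\begin{itemize}
\item[(A)] Some path with $S\ge-b$ goes from the line $x=0$ to the line $x=W$, inside the rectangle $0\le t\le2kn$, $0\le x\le W$.
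\item[(B)] Every path in $\Lambda_n$ of duration at most $n$ and displacement at least $2(k+1)W$ has a subpath with $S<-b$.
\end{itemize}
\end{lem}

\begin{proof}
Let $E$ be the event that some path with $S\ge-b$ goes from $x=0$ to $x=W$, with all its levels in $[0,2n]$ and all its vertices but the first in $0<x\le W$. This event depends only on the weights in $0<t\le2n$, $0<x\le W$.

If $\PP(E)\ge1/2$, consider the $k$ translates of $E$ by $0,2n,\dots,2(k-1)n$ levels. They are independent, and any one of them implies (A).

If $\PP(E)<1/2$, consider a window of levels $[t_0,t_0+2n]$, with $t_0$ even, and $k$ consecutive strips of the form $2jW<x\le(2j+1)W$. The corresponding $k$ translates of $E$ are independent, so they all occur with probability at most $2^{-k}$. A path as in (B) which moves to the right lies in one such window and crosses $k$ consecutive strips. If the translate of $E$ fails in one of these strips, the crossing of that strip has $S<-b$. Conclude by a union bound over the windows and strips meeting $\Lambda_n$, and by reflection.
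\end{proof}

\begin{prop}\label{prop:side}
Let $0<\delta<1$ and $\beta>\chi$. The following hold w.o.p.
\begin{itemize}
\item[(a)] $S(0,\pt nx)\ge-n^\beta$ for every vertex $\pt nx$ with $|x|\le n^{-\delta}W_n$.
\item[(b)] Every path in $\Lambda_n$ of duration at most $n$ and displacement at least $n^\delta W_n$ has $S\le-n^{\chi+\delta/4}$.
\item[(c)] For even $n$, every geodesic from $0$ to $\pt n0$ lies in $|x|\le n^\delta W_n$.
\end{itemize}
\end{prop}

\begin{proof}
(a) By symmetry and Lemma \ref{lem:reflect}(c), we may assume that $x\ge1$. Fix $\eta>0$ with $3\eta<\delta$ and $\chi+2\eta<\beta$. Let $m=\lceil n^{1/(1+2\eta)}\rceil$ and $y=m^{\chi+2\eta}$. Apply Lemma \ref{lem:dich} at scale $m$, with $W=x$ and $b=4y$. Here $k=\lceil m^\eta\rceil$, so $2km\le n$ for large $n$.

Suppose that (B) is the likely event. By Lemma \ref{lem:reflect}(b), the two parts of a path before and after the subpath in (B) each have $S\le y$. So Lemma \ref{lem:count} applies at scale $m$, and with \eqref{eq:W} it gives
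\[
6(k+1)x>W_m\ge n^{-2\eta}W_n .
\]
For large $n$, this contradicts $x\le n^{-\delta}W_n$.

Hence (A) holds w.o.p. Use Lemma \ref{lem:reflect}(c) to join $0$ to the start of the crossing, and its end to $\pt nx$. This gives $S(0,\pt nx)\ge-6n^{\chi+2\eta}\ge-n^\beta$.

(b) Let $\eta=\delta/7$ and $y=n^{\chi+2\eta}$. Apply Lemma \ref{lem:dich} at scale $n$, with $W=2\lceil n^{5\eta}W_n\rceil$ and $b=4y$.

Suppose that (A) is the likely event, and let $t=2kn$. Since $\chi\le1/2$, Lemma \ref{lem:reflect}(c) at scale $t$ joins the crossing to $0$ and to $\pt tW$ at a cost of at most $y$ for each. So $S(0,\pt tW)\ge-6y$ w.o.p., and Lemma \ref{lem:mean} gives $t\psi(W/t)\le7y$. Therefore,
\[
W\le tQ(7y/n)\le14kn^{2\eta}W_n ,
\]
which is false for large $n$.

Hence (B) holds w.o.p. As $2(k+1)W\le n^\delta W_n$, the paths in question have $S\le y-4y+y\le-n^{\chi+\delta/4}$.

(c) A path from $0$ to $\pt n0$ which leaves this cylinder consists of two paths covered by (b). On the other hand, $S_n\ge-n^{\chi+\delta/4}$ w.o.p.
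\end{proof}

\subsection{Consequences of a Thin Cylinder}

The negation of Theorem \ref{thm:main}(ii) implies the following statement.

\medskip\noindent
\textbf{(H)} There are $0<\varepsilon<1$ and $c_0>0$ such that, for all large even $n$, with probability at least $c_0$ some geodesic from $0$ to $\pt n0$ lies in $|x|\le n^{-\varepsilon}W_n$.
\medskip

We first show that (H) forces $\chi>0$. The next lemma is the inequality of Wehr and Aizenman \cite{WA} (see also \cite{NP}), in the form needed here.

\begin{lem}\label{lem:WA}
Let $\gamma<1$ and $0<\rho<1$. Suppose that, for infinitely many even $n$, some geodesic from $0$ to $\pt n0$ lies in $|x|\le n^\rho$ with probability bounded away from zero. Then $\chi\ge(1-\rho)/2$.
\end{lem}

\begin{proof}
Suppose that $\chi<\beta<(1-\rho)/2$. The region $1\le t\le n$, $|x|\le n^\rho$ has at most $2n^{1+\rho}$ vertices. Turn each of its zeros into a one, independently, with probability $p=n^{-(1+\rho)/2}$, and let $S_n'$ be the new value of $S_n$. The density of the new law with respect to the old one has second moment at most
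\[
\bigl(1+p^2(1-s)/s\bigr)^{2n^{1+\rho}}\le e^{2(1-s)/s}.
\]
By the Cauchy--Schwarz inequality, $\PP(S_n'>n^\beta)\to0$.

On the other hand, suppose that $|S_n|\le n^\beta$ and that a geodesic lies in the cylinder. It carries at least $(1-\gamma)n-n^\beta$ zeros. With conditional probability tending to one, at least $(1-\gamma)pn/2$ of them are changed. Then $S_n'\ge(1-\gamma)n^{(1-\rho)/2}/2-n^\beta>n^\beta$, a contradiction.
\end{proof}

\begin{lem}\label{lem:pos}
If $s\le s_c$ and \emph{(H)} holds, then $\chi>0$.
\end{lem}

\begin{proof}
If $\gamma<1$, apply Lemma \ref{lem:WA} with $\rho=1-\varepsilon$. So assume that $\gamma=1$ and $\chi=0$. We will deduce that $s>s_c$. Now $-S(\pi)$ counts the zeros collected by $\pi$. Call $\pi$ \emph{open} if $S(\pi)=0$.

Let $\eta=\varepsilon/10$, let $m$ be large and even, and put $K=\lfloor m^\eta\rfloor$, $N=3Km$ and $a=N^{-\varepsilon}W_N$. By (H), $a\ge1$. Since $\chi=0$, with probability at least $c_0/2$ some geodesic of duration $N$ lies in $|x|\le a$ and collects at most $K/2$ zeros. At least half of its $K$ blocks of duration $3m$ are then open. So, with probability at least $c_0/4$, an open path goes from level $0$ to level $3m$ in $|x|\le a$.

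Let $V=K(2\lceil a\rceil+2)$. By \eqref{eq:W}, $V\le18m^{-8\eta}W_m$. The strip $0\le x\le V$ contains $K$ disjoint lattice translates of the previous strip. Hence, with probability tending to one, it contains an open path from level $0$ to level $3m$.

Next, apply Lemma \ref{lem:dich} at scale $n=\lfloor m^{1-2\eta}\rfloor$, with $W=3V$ and $b=0$. On the event (B), a path of duration at most $n$ and displacement at least $12(k+1)V$ has $S\le-2$. If (B) were the likely event, Lemma \ref{lem:count} with $y=1$ would give $36(k+1)V>W_n\ge(n/m)W_m$, which is false for large $m$. So, with probability tending to one, an open path crosses the strip $0\le x\le3V$ between levels $0$ and $2kn\le m$.

We conclude with the usual block construction (see \cite[Lemma 3.1]{DTT}). For $i+j$ even, call $(i,j)$ \emph{good} if both of the following hold:
\begin{itemize}
\item an open path goes from level $2im$ to level $(2i+3)m$ in $2jV\le x\le(2j+1)V$;
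\item between levels $(2i+2)m$ and $(2i+3)m$, an open path crosses the strip $2jV\le x\le(2j+3)V$ rightwards, and another crosses $(2j-2)V\le x\le(2j+1)V$ leftwards.
\end{itemize}
If $(i,j)$ and $(i+1,j\pm1)$ are good, one of the crossings meets the long path of the first site and then that of the second. So an infinite directed path of good sites yields an infinite open path. The good events have a range of dependence which does not depend on $m$, and their probability tends to one.

By \cite{LSS}, a field with a given range of dependence dominates a supercritical i.i.d.\ field once its marginals exceed a constant $p_0<1$. Fix $m$ for which they do. Goodness depends on finitely many weights, so the marginals still exceed $p_0$ for some parameter smaller than $s$. Thus $s>s_c$.
\end{proof}

The next two lemmas improve the lower tail and then the upper tail of $S_n$. Independent trials in parallel strips have been used, for related purposes, in \cite{LNP,Cha,AD1,OAI,JRS}.

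\begin{lem}\label{lem:lowtail}
If $\chi>0$ and \emph{(H)} holds, then there is $0<\beta<\chi$ such that $S_n\ge-n^\beta$ w.o.p.
\end{lem}

\begin{proof}
Let $\eta=\varepsilon\chi/12$. For large even $n$, set
\[
r=2\lceil n^{1-\varepsilon/2}\rceil,\quad m=n-2r,\quad K=\lfloor n^\eta\rfloor,\quad N=Km,\quad a=n^{\eta-\varepsilon}W_n .
\]
By \eqref{eq:W}, $N^{-\varepsilon}W_N\le a$. So, with probability at least $c_0$, some geodesic from $0$ to $\pt N0$ lies in $|x|\le a$. In particular, $a\ge1$. Let $X$ be the maximum of $S$ over the paths from level $0$ to level $m$, with free endpoints, which lie in $|x|\le a$. We claim that, uniformly in $z\in\mathbb R$,
\begin{equation}\label{eq:select}
\PP(X\ge z)\ge n^{-\eta}\quad\Longrightarrow\quad S_n\ge z-2n^{\chi-\eta}\ \text{ w.o.p.}
\end{equation}

To see this, place $\lceil n^{2\eta}\rceil$ disjoint translates of the strip between levels $r$ and $n-r$, with centers $2\lceil a\rceil+2$ apart, starting from $x=0$. With probability at least $1-\exp(-n^\eta)$, one of them is crossed by a path with $S\ge z$. All these strips lie in
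\[
|x|\le12n^{3\eta-\varepsilon}W_n\le n^{-3\varepsilon/4}W_n\le r^{-\varepsilon/4}W_r .
\]
Apply Proposition \ref{prop:side}(a) at scale $r$, noting that $r^\chi=O(n^{\chi-6\eta})$. It joins $0$ to every possible start of this crossing, and every possible end to $\pt n0$, by paths with $S\ge-n^{\chi-\eta}$. This proves \eqref{eq:select}.

Since $\EE S_n\le0$, \eqref{eq:select} shows that $\PP(X\ge3n^{\chi-\eta})<n^{-\eta}$ for large $n$. Moreover, $X\le n$ always, and $X\le n^{\chi+\eta/2}$ w.o.p.\ by Lemma \ref{lem:reflect}(b). Hence
\begin{equation}\label{eq:Xplus}
\EE X^+\le2n^{\chi-\eta/2}.
\end{equation}

Let $X_1,\dots,X_K$ be the copies of $X$ in $K$ successive blocks of $m$ levels. If a geodesic from $0$ to $\pt N0$ lies in the strip, then $S_N\le\sum_iX_i$. Since $N\le n^{1+\eta}$ and $\chi\le1/2$, w.o.p.
\[
S_N\ge-n^{\chi+2\eta/3}\ge-2Kn^{\chi-\eta/3}.
\]
By \eqref{eq:Xplus} and Markov's inequality, $\sum_iX_i^+\le Kn^{\chi-\eta/3}$ with probability tending to one. So, with probability at least $c_0/2$, we have $\sum_iX_i^-\le3Kn^{\chi-\eta/3}$. On this event, at least half of the $X_i$ are at least $-6n^{\chi-\eta/3}$. Consequently,
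\[
\PP(X\ge-6n^{\chi-\eta/3})\ge c_0/4 ,
\]
and \eqref{eq:select} gives the result with $\beta=\chi-\eta/4$.
\end{proof}

\begin{lem}\label{lem:uptail}
Suppose that $\EE S_n^-=O(n^\beta)$ for some $0<\beta<\chi$. Then there is $0<\beta'<\chi$ such that $S_n\le n^{\beta'}$ w.o.p.
\end{lem}

\begin{proof}
Fix $\eta>0$ with $21\eta<\chi-\beta$, and let $z=n^{\chi-\eta\chi/2}$. Let $B$ be the rectangle $0\le t\le n$, $|x|\le n^\eta W_n$, and let $Y$ be the maximum of $S$ over all the paths in $B$. We first show that, for large $n$,
\begin{equation}\label{eq:median}
\PP(Y\ge z)\le1/2 .
\end{equation}

Let $m=2\lceil n^{1-\eta}\rceil$ and $h=n^{-2\eta}W_n$. By \eqref{eq:W}, $h\to\infty$. Cover $B$ by at most $n^{5\eta}$ cells of the form $R=[im,(i+1)m]\times[x_R-h,x_R+h]$, with $x_R$ even. To such a cell attach the vertices
\[
u_R=\pt{(i-1)m}{x_R},\qquad v_R=\pt{(i+2)m}{x_R}.
\]
Each vertex of $R$ is between $m$ and $2m$ levels away from both $u_R$ and $v_R$. For $m\le t\le2m$, we have $h\le t^{-\eta}W_t$ and $t^\chi=O(n^{\chi-\eta\chi})$. Proposition \ref{prop:side}(a) therefore shows that, w.o.p.,
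\[
S(u_R,p)\ge-z/4\quad\text{and}\quad S(p,v_R)\ge-z/4
\]
for every cell $R$ and every vertex $p\in R$.

Suppose that \eqref{eq:median} fails. Then there are two cells $R$ and $R'$ such that, with probability at least $n^{-10\eta}/2$, a path from $R$ to $R'$ has $S\ge z$. Extending this path at both ends gives
\[
\PP\bigl(S(u_R,v_{R'})\ge z/2\bigr)\ge n^{-10\eta}/3 .
\]
The levels of $u_R$ and $v_{R'}$ differ by some $t\in[m,2n]$. By Lemma \ref{lem:reflect}(a), $\PP(S_{2t}\ge z)\ge n^{-20\eta}/9$. Since $\EE S_{2t}\le0$, it follows that
\[
zn^{-20\eta}/9\le\EE S_{2t}^+\le\EE S_{2t}^-=O(n^\beta).
\]
For large $n$, this contradicts the choice of $\eta$, and \eqref{eq:median} is proved.

Each step increases $S$ by at most one. So a path in $B$ with $S\ge j(z+1)$ contains $j$ consecutive subpaths with $S\ge z$, and these collect disjoint sets of weights. The van den Berg--Kesten inequality \cite{BK}, applied to the increasing event $\{Y\ge z\}$, gives
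\[
\PP(Y\ge j(z+1))\le2^{-j}.
\]
Take $j=\lceil n^{\eta\chi/4}\rceil$. By Proposition \ref{prop:side}(c), $S_n\le Y$ w.o.p., and the result follows with $\beta'=\chi-\eta\chi/5$.
\end{proof}

\subsection{Proof of the Main Theorems}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Part (i) is Proposition \ref{prop:side}(c). If (ii) fails, then (H) holds, and $\chi>0$ by Lemma \ref{lem:pos}. Lemma \ref{lem:lowtail} gives $\beta<\chi$ with $S_n\ge-n^\beta$ w.o.p. As $|S_n|\le n$, this implies $\EE S_n^-=O(n^\beta)$. Lemma \ref{lem:uptail} then gives $\beta'<\chi$ with $S_n\le n^{\beta'}$ w.o.p. Together, these two bounds contradict the definition of $\chi$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:kpz}}]
By \eqref{eq:curv}, $s\le s_c$ and $W_n$ is of order $n^{1-(1-\chi)/\kappa}$. Theorem \ref{thm:main} then gives $\xi=1-(1-\chi)/\kappa$, which is the first identity.

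The upper limit in the second identity is clearly at most $\chi$. Suppose that it is smaller. By Lemmas \ref{lem:uptail} and \ref{lem:reflect}(b), there is $0<\beta<\chi$ with the following two properties:
\begin{itemize}
\item for large $n$, $\EE|S_t|\le n^\beta$ for all even $t\le n$;
\item w.o.p., every path in $\Lambda_n$ of duration at most $n$ has $S\le n^\beta$.
\end{itemize}
Choose $\rho$ with $1-(1-\beta)/\kappa<\rho<\xi$, and let $V=2\lfloor n^\rho/2\rfloor$.

By Theorem \ref{thm:main}(ii), along a sequence of even $n$, the geodesics from $0$ to $\pt n0$ reach $|x|=V$ with probability tending to one. Also, $\PP(S_n\ge-4n^\beta)\ge3/4$. When these events and the second property hold, the part of a geodesic up to its first visit to $|x|=V$ has $S\ge-5n^\beta$. Let $\tau$ be the first level $t$ at which $S(0,\pt tV)\ge-5n^\beta$. By symmetry, $\PP(\tau\le n)\ge1/3$ for large $n$ in our sequence.

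Let $Z=V$ if $\tau\le n$, and $Z=0$ otherwise. The weights beyond level $\tau$ are independent of those up to level $\tau$. So the first property gives
\[
\EE S(0,\pt nZ)\ge-7n^\beta,\qquad \EE Z\ge V/3 .
\]
Repeat this construction in $j$ successive blocks of $n$ levels, starting each time from the previous endpoint. The resulting pairs of $S$-values and increments of $x$ are i.i.d. By Lemma \ref{lem:mean}, with probability tending to one as $j\to\infty$,
\[
S(0,\pt{jn}x)\le-jn\psi(x/(jn))+(jn)^{2/3}\quad\text{for all }x .
\]
The law of large numbers therefore yields $n\psi(\EE Z/n)\le7n^\beta$. By the lower inequality in \eqref{eq:curv}, $V=O(n^{1-(1-\beta)/\kappa})$, which contradicts the choice of $\rho$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
Suppose that $\liminf_n\PP(D_n^-\le n^\rho)>0$ for some $0<\rho<(2\kappa-1)/(2\kappa+1)$. Proposition \ref{prop:cone} and Lemma \ref{lem:WA} give $\chi\ge(1-\rho)/2$. By the upper inequality in \eqref{eq:curv}, $W_n\ge c'n^{1-(1-\chi)/\kappa}$ for some $c'>0$. Moreover,
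\[
1-\frac{1-\chi}{\kappa}\ge1-\frac{1+\rho}{2\kappa}>\rho .
\]
So $n^\rho\le n^{-\varepsilon}W_n$ for some $\varepsilon>0$ and all large $n$, contradicting Theorem \ref{thm:main}(ii). The upper bound on $\xi$ follows from Theorem \ref{thm:kpz} and $\chi\le1/2$.
\end{proof}

\section{Concluding Remarks}\label{sec:remarks}

Replacing each weight $w$ by $1-w$ exchanges the first and last passage problems and preserves the geodesics. This gives the following counterpart to the first passage result of \cite{HX}.

\begin{thm}
In directed Bernoulli first passage site percolation, let $s$ be the probability of a zero weight, and let $\psi(q)=(g_\perp(q)-g_\perp(0))/2$. Then Theorems \ref{thm:main}, \ref{thm:kpz} and \ref{thm:lower} hold, under their respective hypotheses.
\end{thm}

Let $s<s_c$ and, as is conjectured, $\kappa=2$. Our results then read $\chi=2\xi-1$, with $1/5\le\chi\le1/2$ and $3/5\le\xi\le3/4$. They do not identify $\chi$, so the predicted value $\xi=2/3$ is not proved here. They show that it is equivalent to $\EE|T(n,n)-ng(1,1)|$ having upper growth exponent $1/3$. They also show that confinement to a cylinder of width $n^\rho$, with probability merely bounded below for all large $n$, implies confinement to every cylinder of width $n^{\rho+\varepsilon}$ with overwhelming probability. The lower bounds are obtained along a subsequence, and we do not know whether they hold for every large $n$.

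Finally, in \cite{HX} the relation $\chi=\kappa\xi-(\kappa-1)$ is invoked to predict the transversal exponent of longest common subsequences. Our proof does not cover that model. Lemmas \ref{lem:dich} and \ref{lem:lowtail} use the independence of disjoint parallel strips, and for random words such strips share their letters.

\end{document}
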